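# A Short Analysis of Top Two Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** At each round, a Top Two algorithm for best arm identification tosses a coin of bias $\beta$ to choose between a *leader* and a *challenger*. Jourdan, Degenne, Baudry, de Heide and Kaufmann (2022) showed that six such algorithms are $\delta$-correct and asymptotically $\beta$-optimal for bounded distributions with distinct means. Their proof establishes the convergence of the sampling proportions. We give a short proof of the full theorem that bypasses this convergence. It rests on two counting arguments, shared by the six algorithms: the leader is rarely wrong, and the smallest transportation cost grows at the optimal rate. The proof also bounds the second-order term of the sample complexity.

## 1 Introduction

In best arm identification, a learner draws samples from several unknown distributions until it can name, with a prescribed confidence, the one with the largest mean. Top Two algorithms [18, 16, 19] are among the simplest methods for this task, since they never compute an optimal allocation of the samples.

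Their analysis is less simple than their description. For bounded distributions, the reference result is Theorem 1 of Jourdan et al. [10], whose proof occupies five appendices. We prove it by following a single number, the smallest transportation cost from the best arm. This is the only quantity that has to become large for the algorithm to stop.

### 1.1 Setting and related work

Let $\mathcal F$ be the set of probability distributions on $[0,B]$. The algorithms and the complexity term below are unaffected by rescaling the rewards, so we take $B=1$. We identify a distribution $F$ with its cdf and write $m(F)$ for its mean. An instance is a tuple $\boldsymbol F=(F_1,\dots,F_K)\in\mathcal F^K$ with $K\ge2$ and means $\mu_i=m(F_i)$. An algorithm pulls an arm $I_n$ at each round $n$, stops at a time $\tau_\delta$, and recommends an arm $\hat\imath_{\tau_\delta}$.

**Definition 1.** An algorithm is *$\delta$-correct* if, on every instance, the probability that it stops and recommends a sub-optimal arm is at most $\delta$.

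The difficulty of an instance is expressed through
$$
\mathcal K_{\inf}^+(F,u)=\inf\{\mathrm{KL}(F,G): G\in\mathcal F,\ m(G)>u\},\qquad
\mathcal K_{\inf}^-(F,u)=\inf\{\mathrm{KL}(F,G): G\in\mathcal F,\ m(G)<u\}.
$$
For weights $x,y\ge0$, the *transportation cost* from $F$ to $G$ is
$$
D(F,G;x,y)=\inf_{u\in(0,1)}\big\{x\,\mathcal K_{\inf}^-(F,u)+y\,\mathcal K_{\inf}^+(G,u)\big\}. \tag{1}
$$
Allowing $u\in\{0,1\}$, as in [10], changes nothing. For positive weights these two points give $+\infty$, and if a weight vanishes then (1) is already $0$ (Lemma 2).

For an instance with a unique best arm $i^\star$ and $\beta\in(0,1)$, let
$$
T^\star_\beta(\boldsymbol F)^{-1}=\sup_{w\in\triangle_K:\,w_{i^\star}=\beta}\ \min_{j\ne i^\star}D(F_{i^\star},F_j;\beta,w_j), \tag{2}
$$
where $\triangle_K$ is the probability simplex. An algorithm is *asymptotically $\beta$-optimal* on $\boldsymbol F$ if $\limsup_{\delta\to0}\mathbb E_{\boldsymbol F}[\tau_\delta]/\log(1/\delta)\le T^\star_\beta(\boldsymbol F)$. Minimizing $T^\star_\beta(\boldsymbol F)$ over $\beta$ gives the constant in the lower bound for $\delta$-correct algorithms [7, 1].

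**Related work.** The proof in [10] follows the plan devised for Gaussian arms in [16, 19]. It shows that every arm is explored, then that the sampling proportions approach the maximizer in (2) after a time of finite expectation. For bounded distributions, this uses continuity, differentiability and strict convexity of $\mathcal K_{\inf}^\pm$, as well as a discretization of the sampler. Bandyopadhyay et al. [3] obtain convergence for exponential families, under forced exploration, through a fluid limit.

Two finite-time analyses are closer to ours. Jourdan and Degenne [9] study a Gaussian Top Two algorithm by looking at the last pull of an over-sampled arm, an idea from [12]. That argument loses a factor $2$ at $\beta=1/2$, because the last pull may come early. Nguyen and Dam [14] treat one of the six algorithms, $\beta$-EB-TCI, for Bernoulli arms. They compare empirical and true costs at the current counts and bound the smallest cost from below, as we do, and their remainder is slightly smaller than ours. Their expected bound for distinct means imports the exploration result of [10].

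We use the last-pull idea as well. We also use the principle that an under-sampled arm can seldom be a leader or a challenger [16, 19, 10, 11], and the summation over good events of [7]. The other borrowed tools are credited where they appear.

### 1.2 Contributions

We prove Theorem 1 of [10] for all six algorithms and with the same threshold. Three observations make the proof short.

1. Up to a small error, each leader has zero cost from every other arm, and each challenger minimizes the cost from the leader. This holds at all rounds, however few samples an arm has, so no exploration guarantee is needed.
2. When the leader is wrong, the costs between the leader and the challenger are small *in both directions*. One of the two arms must then have few samples.
3. The cost (1) is an infimum of linear functions of the weights, hence superadditive. The last-pull argument can therefore be *restarted* from the last pull. It reaches the horizon in at most $K-1$ steps and loses no constant factor.

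No lemma of [10] is assumed. The external results we use are the dual formula for $\mathcal K_{\inf}^+$ and five classical facts, stated in Appendix A.

## 2 Generic Top Two algorithms

Let $X_{k,i}$ be the $k$-th sample of arm $i$. After $n$ rounds, arm $i$ has been pulled $N_{n,i}$ times and has empirical distribution $F_{n,i}$, with mean $\mu_{n,i}$. Rounds $1,\dots,K$ pull each arm once.

**Stopping and recommendation rules.** For $n\ge K$, the empirical costs are
$$
W_n(i,j)=D(F_{n,i},F_{n,j};N_{n,i},N_{n,j}).
$$
The algorithm recommends $\hat\imath_n\in\arg\max_i\mu_{n,i}$ and stops at
$$
\tau_\delta=\inf\Big\{n\ge K:\ \min_{j\ne\hat\imath_n}W_n(\hat\imath_n,j)>c(n,\delta)\Big\}. \tag{3}
$$

**Sampling rule.** At round $n>K$, the algorithm selects a leader $B_n$ and a challenger $C_n\ne B_n$. An independent coin then sets $I_n=B_n$ with probability $\beta$, and $I_n=C_n$ otherwise. Some of the choices call a *sampler* $\Pi_{n-1}$, a data-dependent distribution on $[0,1]^K$. There are two leaders:

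- **EB:** $B_n\in\arg\max_i\mu_{n-1,i}$.
- **TS:** $B_n\in\arg\max_i\theta_i$, where $\theta\sim\Pi_{n-1}$.

There are three challengers:

- **TC:** $C_n\in\arg\min_{j\ne B_n}W_{n-1}(B_n,j)$.
- **TCI:** $C_n\in\arg\min_{j\ne B_n}\{W_{n-1}(B_n,j)+\log N_{n-1,j}\}$.
- **RS:** draw fresh vectors $\theta\sim\Pi_{n-1}$ until $B_n\notin\arg\max_i\theta_i$, then take $C_n\in\arg\max_i\theta_i$.

Ties may be broken arbitrarily. Selecting $C_n$ even when it is not pulled does not affect the law of the pulls. The sampling rule does not depend on $\delta$, and in the analysis we let it run forever.

## 3 Asymptotic $\beta$-optimality for bounded distributions

We begin with the threshold of [10], whose validity is proved in Appendix B.1.

**Lemma 1.** *Under any sampling rule, the stopping rule (3) is $\delta$-correct for*
$$
c(n,\delta)=\log(1/\delta)+2\log(1+n/2)+2+\log(K-1). \tag{4}
$$

**Transportation costs.** The dual formula of Honda and Takemura [8] states that, for $F\in\mathcal F$ and $u\in(0,1)$,
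$$
\mathcal K_{\inf}^+(F,u)=\sup_{\lambda\in[0,1]}\mathbb E_{X\sim F}\big[\log f_{\lambda,u}(X)\big],\qquad f_{\lambda,u}(z)=1-\lambda+\lambda\,\frac{1-z}{1-u}. \tag{5}
$$
Statements about $\mathcal K_{\inf}^+$ transfer to $\mathcal K_{\inf}^-$ by *reflection*: $\mathcal K_{\inf}^-(F,u)=\mathcal K_{\inf}^+(\check F,1-u)$, where $\check F$ is the law of $1-X$ for $X\sim F$. The next two lemmas are derived from (5) in Appendix C.

**Lemma 2.** *Let $F,G\in\mathcal F$ and $x,y\ge 0$.*

*(a) The map $(x,y)\mapsto D(F,G;x,y)$ is nondecreasing, positively homogeneous, superadditive and upper semicontinuous.*

*(b) If $xy=0$ or $m(F)\le m(G)$, then $D(F,G;x,y)=0$.*

*(c) If $m(F)>m(G)$, then $D(F,G;x,y)\ge\min\{x,y\}\,(m(F)-m(G))^2$.*

**Lemma 3.** *If $T\ge2$ and $x+y\le T$, then for all $F,G,F',G'\in\mathcal F$,*
$$
|D(F,G;x,y)-D(F',G';x,y)|\le4+2\big(x\|F-F'\|_\infty+y\|G-G'\|_\infty\big)\log T .
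$$

**Sampler.** Under the Dirichlet sampler $\Pi_n$ of [10], the coordinates of $\theta$ are independent. The coordinate $\theta_i$ is a weighted average of the $N_{n,i}+2$ points $X_{1,i},\dots,X_{N_{n,i},i},1,0$, with weights drawn from $\mathrm{Dir}(1,\dots,1)$. Because of the two added points, $\theta_i$ has a continuous law on $(0,1)$, so ties have probability zero. We write $\mathbb P_n$ for probabilities over $\theta\sim\Pi_n$ with the data held fixed. The following estimate, proved in Appendix D, holds for every realization of the data.

**Lemma 4.** *For $K\le n\le T$ and $i\ne j$,*
$$
T^{-15}e^{-W_n(i,j)}\le\mathbb P_n(\theta_j\ge\theta_i)\le T^{10}e^{-W_n(i,j)} .
$$

We can now state the theorem.

**Theorem 1.** *Let $\beta\in(0,1)$. Combine the stopping rule (3) and the threshold (4) with any leader in {EB, TS} and any challenger in {TC, TCI, RS}. The resulting algorithm is $\delta$-correct on $\mathcal F^K$. It is asymptotically $\beta$-optimal on every $\boldsymbol F\in\mathcal F^K$ such that $\Delta_{\min}=\min_{i\ne j}|\mu_i-\mu_j|>0$. More precisely, as $\delta\to0$,*
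$$
\mathbb E_{\boldsymbol F}[\tau_\delta]\le T^\star_\beta(\boldsymbol F)\log\frac1\delta+O\bigg(\sqrt{\log\frac1\delta}\,\Big(\log\log\frac1\delta\Big)^2\bigg).
$$

This contains Theorem 1 of [10], which also assumes that the means lie in $(0,1)$ and gives no remainder term.

## 4 Sample complexity analysis

Fix an instance with $\Delta_{\min}>0$ and label its best arm $1$. Let $\Gamma=T^\star_\beta(\boldsymbol F)^{-1}$. By Lemma 2(a), the supremum in (2) is attained at some $w$. Part (c) gives $\Gamma>0$, and part (b) then gives $w_{\min}=\min_iw_i>0$. Thus
$$
w_1=\beta,\qquad\sum_{j\ne1}w_j=1-\beta,\qquad D(F_1,F_j;\beta,w_j)\ge\Gamma\quad\text{for all }j\ne1. \tag{6}
$$

Fix an integer horizon $T\ge\max\{K,20\}$ and set $r=\sqrt T\log^2T$. Constants in $O(\cdot)$ are deterministic and depend only on $\boldsymbol F$ and $\beta$. We work with the true costs at the current counts,
$$
V_n(i,j)=D(F_i,F_j;N_{n,i},N_{n,j}),\qquad Z_n=\min_{j\ne1}V_n(1,j).
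$$
The sequence $(Z_n)$ is nondecreasing and $Z_0=0$. Our goal is to show that $Z_T\ge\Gamma T-O(r)$.

### 4.1 The good event

Let $\mathcal R=\{n:K<n\le T,\ B_n\ne1\}$ be the set of rounds with a wrong leader. Let $L_n$ be whichever of $B_n$ and $C_n$ has fewer pulls before round $n$, with $L_n=B_n$ in case of a tie. Put $b=\min\{\beta,1-\beta\}$. We define $\mathcal E_T$ as the event on which the following three conditions hold.

**(E1) Costs.** For $K\le n\le T$ and $i\ne j$, we have $|W_n(i,j)-V_n(i,j)|\le r$.

**(E2) Leader and challenger.** For $K<n\le T$ and $k\ne B_n$,
$$
V_{n-1}(k,B_n)\le3r\qquad\text{and}\qquad V_{n-1}(B_n,C_n)\le V_{n-1}(B_n,k)+3r .
$$

**(E3) Coins.** We have
$$
\max_{K\le n\le T}\Big|\sum_{t=K+1}^n\big(\mathbf 1\{I_t=B_t\}-\beta\big)\Big|\le r\qquad\text{and}\qquad\sum_{t\in\mathcal R}\mathbf 1\{I_t=L_t\}\ge b|\mathcal R|-r .
$$

**Lemma 5.** *For each of the six algorithms, $\sum_T\mathbb P_{\boldsymbol F}(\mathcal E_T^c)<\infty$.*

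The proof, in Appendix B.2, is a union bound based on Lemmas 3 and 4. It is the only place where the six algorithms are told apart. The next two lemmas are deterministic.

### 4.2 How to find the leader

**Lemma 6.** *On $\mathcal E_T$, we have $|\mathcal R|=O(r)$.*

*Proof.* Let $n\in\mathcal R$. Since $\mu_{B_n}<\mu_1$, Lemma 2(b) gives $V_{n-1}(B_n,1)=0$. Apply the first inequality of (E2) with $k=C_n$, and the second with $k=1$:
$$
V_{n-1}(C_n,B_n)\le3r\qquad\text{and}\qquad V_{n-1}(B_n,C_n)\le3r .
$$
The means of $B_n$ and $C_n$ differ by at least $\Delta_{\min}$. By Lemma 2(c), one of these two costs is at least $\Delta_{\min}^2N_{n-1,L_n}$. Hence $N_{n-1,L_n}\le3r/\Delta_{\min}^2$.

An arm is pulled at most $1+3r/\Delta_{\min}^2$ times while its count satisfies this bound. With (E3), we obtain
$$
b|\mathcal R|-r\le\sum_{n\in\mathcal R}\mathbf 1\{I_n=L_n\}\le K\big(1+3r/\Delta_{\min}^2\big).\qquad\blacksquare
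$$

### 4.3 How to accumulate evidence

**Lemma 7.** *On $\mathcal E_T$, we have $Z_T\ge\Gamma T-O(r)$.*

*Proof.* Call a round $n>K$ a *challenge by $j$* if $B_n=1$ and $I_n=C_n=j$. Let $Q_n$ be the total number of challenges up to round $n$. Outside the initialization and $\mathcal R$, a round pulls arm $1$ if the coin selects the leader, and is a challenge otherwise. So by (E3) and Lemma 6, there is a deterministic $\rho=O(r)$, with $\rho\ge K+r+|\mathcal R|$, such that
$$
|N_{n,1}-\beta n|\le\rho\qquad\text{and}\qquad|Q_n-(1-\beta)n|\le\rho\qquad\text{for }0\le n\le T. \tag{7}
$$
Set $\kappa=3\rho/w_{\min}$. Let $t_j$ be the last challenge by $j$ up to round $T$, if there is one.

*Claim.* For every integer $s$ with $0\le s<T-\kappa$, there is an arm $j\ne1$ such that $t_j>s$ and
$$
Z_{t_j}\ge Z_s+\Gamma(t_j-s)-(\Gamma\kappa+3r). \tag{8}
$$

By (7), the interval $(s,T]$ contains at least $(1-\beta)(T-s)-2\rho$ challenges. Since $\sum_{j\ne1}w_j=1-\beta$, some arm $j\neq 1$ makes at least $w_j(T-s)-2\rho$ of them. This number is positive, so $t=t_j$ exists and exceeds $s$. All but one of these challenges by $j$ occur before round $t$, and arm $1$ is not pulled at round $t$. Therefore
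$$
N_{t-1,j}-N_{s,j}\ge w_j(T-s)-2\rho-1\ge w_j(t-s)-3\rho,\qquad N_{t-1,1}-N_{s,1}\ge\beta(t-s)-2\rho .
$$
Both increments are nonnegative, so they are at least $w_jh$ and $\beta h$ respectively, where $h=\max\{t-s-\kappa,0\}$. Lemma 2(a) and (6) give
$$
V_{t-1}(1,j)\ge V_s(1,j)+h\,D(F_1,F_j;\beta,w_j)\ge Z_s+\Gamma(t-s-\kappa).
$$
As $B_t=1$ and $C_t=j$, condition (E2) yields $Z_t\ge Z_{t-1}\ge V_{t-1}(1,j)-3r$. This proves the claim.

Start from $s=0$, and replace $s$ by the time $t_j$ of the claim for as long as $s<T-\kappa$. The times obtained increase strictly and belong to $\{t_2,\dots,t_K\}$. After at most $K-1$ steps we therefore reach some $s\in[T-\kappa,T]$. Summing (8) over these steps gives
$$
Z_T\ge Z_s\ge\Gamma s-(K-1)(\Gamma\kappa+3r)\ge\Gamma T-K(\Gamma\kappa+3r).\qquad\blacksquare
$$

### 4.4 Asymptotic $\beta$-optimality

*Proof of Theorem 1.* Lemma 1 gives $\delta$-correctness. Write $\ell=\log(1/\delta)$. By Lemma 7, (E1) and (4), there is a constant $A$ such that, on $\mathcal E_T$,
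$$
\min_{j\ne1}W_T(1,j)-c(T,\delta)\ge\Gamma T-A\sqrt T\log^2T-\ell .
$$
The right-hand side is positive for all $T\ge T_\delta$, for some integer $T_\delta=\ell/\Gamma+O(\sqrt\ell\log^2\ell)$ as $\delta\to0$. For such $T$, on $\mathcal E_T$, every $W_T(1,j)$ with $j\ne1$ exceeds $c(T,\delta)>0$. Lemma 2(b) forces $\hat\imath_T=1$, and so $\tau_\delta\le T$. Consequently,
$$
\mathbb E_{\boldsymbol F}[\tau_\delta]=\sum_{T\ge0}\mathbb P_{\boldsymbol F}(\tau_\delta>T)\le T_\delta+\sum_{T\ge T_\delta}\mathbb P_{\boldsymbol F}(\mathcal E_T^c).
$$
By Lemma 5, the last sum is bounded independently of $\delta$. $\blacksquare$

**Remark 1.** The proof in [10] relies on the uniqueness of the maximizer in (2), which can fail for point masses. Suppose that $F_i$ is the point mass at $\mu_i$. Then (5) gives $D(F_1,F_j;x,y)=x\log(\mu_1/\mu_j)$ for all $y\ge x(1-\mu_j)/\mu_j$. For $\mu=(0.9,0.8,0.7)$ and $\beta=1/2$, every feasible $w$ with $w_2\ge1/8$ and $w_3\ge3/14$ is therefore optimal. The argument above covers such instances, since it works with any maximizer.

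## 5 Perspectives

The optimality of the six algorithms follows from the three conditions defining $\mathcal E_T$ and from the elementary properties in Lemma 2. Any other leader and challenger that satisfy (E2) with summable failure probabilities enjoy the same guarantee.

We made no effort to optimize the constants or the logarithmic factors. We also keep the assumption of distinct means. Beyond the uniqueness of the best arm, it serves only in Lemma 6, to separate a wrong leader from its challenger. An extension to tied sub-optimal arms would only require another bound on the number of wrong leaders.

## A Outline

Appendix B proves Lemmas 1 and 5, Appendix C proves Lemmas 2 and 3, and Appendix D proves Lemma 4. Besides (5), we use the following facts.

- **Pinsker.** For $F,G\in\mathcal F$, we have $\mathrm{KL}(F,G)\ge2(m(F)-m(G))^2$.
- **Ville.** A nonnegative supermartingale started at $1$ ever exceeds $a>0$ with probability at most $1/a$.
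- **Azuma–Hoeffding.** A sum of at most $T$ martingale differences with values in $[-1,1]$ exceeds $a>0$ with probability at most $e^{-a^2/(2T)}$.
- **Dvoretzky–Kiefer–Wolfowitz (DKW)** [13]. The empirical cdf $\hat F_N$ of $N$ i.i.d. samples from $F$ satisfies $\mathbb P(N\|\hat F_N-F\|_\infty>a)\le2e^{-2a^2/N}$ for $a>0$.
- **Prékopa** [15]. A convolution of log-concave densities on $\mathbb R$ is log-concave. If $S$ has a log-concave density, then $s\mapsto\mathbb P(S\ge s)$ is log-concave.

## B Concentration

### B.1 Calibration of the stopping rule

As in [10], we use the mixture construction of [2]. We bound the mixture by the universal portfolio argument of [6].

*Proof of Lemma 1.* For $a_1,\dots,a_N\ge0$, the polynomial $P(\lambda)=\prod_{k\le N}(1-\lambda+\lambda a_k)$ is a nonnegative combination of the polynomials $\binom Nk\lambda^k(1-\lambda)^{N-k}$. On $[0,1]$, each of these is at most $1$ and has integral $1/(N+1)$. Hence
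$$
\max_{\lambda\in[0,1]}P(\lambda)\le(N+1)\int_0^1P(\lambda)\,d\lambda. \tag{9}
$$

Consider any instance, an optimal arm $j$ and a sub-optimal arm $i$. Fix $u\in(\mu_i,\mu_j)$ and set
$$
M_n=\int_0^1\prod_{k\le N_{n,i}}f_{\lambda,1-u}(1-X_{k,i})\,d\lambda\ \cdot\int_0^1\prod_{k\le N_{n,j}}f_{\lambda,u}(X_{k,j})\,d\lambda .
$$
Each round adds at most one factor to one of the products. This factor is nonnegative and has conditional mean at most $1$, because $\mu_i<u<\mu_j$. So $(M_n)$ is a nonnegative supermartingale with $M_0=1$. By (9), (5) and (1),
$$
M_n\ge\frac{\exp\big(N_{n,i}\mathcal K_{\inf}^-(F_{n,i},u)+N_{n,j}\mathcal K_{\inf}^+(F_{n,j},u)\big)}{(N_{n,i}+1)(N_{n,j}+1)}\ge\frac{e^{W_n(i,j)}}{(1+n/2)^2}.
$$
If the algorithm stops at round $n$ and recommends $i$, then $W_n(i,j)>c(n,\delta)$, and so $M_n>(K-1)/\delta$. By Ville's inequality, this happens for some $n$ with probability at most $\delta/(K-1)$. It remains to sum over the sub-optimal arms $i$. $\blacksquare$

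### B.2 Probability of the good event

*Proof of Lemma 5.* Each failure probability below is summable in $T$.

**Costs.** Apply the DKW inequality to the first $N$ samples of each arm, for every $N\le T$. Outside an event of probability $2KTe^{-2\log^2T/25}$, we have
$$
N_{n,i}\|F_{n,i}-F_i\|_\infty\le\tfrac15\sqrt T\log T\qquad\text{for all }i\text{ and }K\le n\le T.
$$
Lemma 3 then gives $|W_n(i,j)-V_n(i,j)|\le4+4r/5\le r$, since $r\ge20$. This is (E1).

**Leader and challenger.** Given (E1), condition (E2) follows if, for all $K<n\le T$ and $k\ne B_n$,
$$
W_{n-1}(k,B_n)\le r\qquad\text{and}\qquad W_{n-1}(B_n,C_n)\le W_{n-1}(B_n,k)+r. \tag{10}
$$

*Deterministic instances.* The EB leader has $W_{n-1}(k,B_n)=0$ by Lemma 2(b). The TC and TCI challengers satisfy the second inequality with errors $0$ and $\log T\le r$ respectively.

*Randomized instances.* Condition on the first $n-1$ rounds and let $a_i=\mathbb P_{n-1}(\theta_i=\max_k\theta_k)$. By Lemma 4, the TS leader equals $i$ with probability
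$$
a_i\le\min_{k\ne i}\mathbb P_{n-1}(\theta_i\ge\theta_k)\le T^{10}\exp\Big(-\max_{k\ne i}W_{n-1}(k,i)\Big).
$$
Given also $B_n=i$, the RS challenger equals $j\ne i$ with probability
$$
\frac{a_j}{1-a_i}\le\frac{\mathbb P_{n-1}(\theta_j\ge\theta_i)}{\max_{k\ne i}\mathbb P_{n-1}(\theta_k\ge\theta_i)}\le T^{25}\exp\Big(\min_{k\ne i}W_{n-1}(i,k)-W_{n-1}(i,j)\Big).
$$
Thus any given leader or challenger violating (10) is selected with conditional probability at most $T^{25}e^{-r}$. Summing over arms and rounds, (10) fails with probability at most $2KT^{26}e^{-r}$.

**Coins.** The coin of round $t$ is independent of the past and of $(B_t,C_t)$. Given these, the event $I_t=L_t$ has a probability $p_t\in\{\beta,1-\beta\}$, so $p_t\ge b$. Both
$$
\mathbf 1\{I_t=B_t\}-\beta\qquad\text{and}\qquad\mathbf 1\{B_t\ne1\}\big(p_t-\mathbf 1\{I_t=L_t\}\big)
$$
are martingale differences with values in $[-1,1]$. By the Azuma–Hoeffding inequality, (E3) fails with probability at most $(2T+1)e^{-\log^4T/2}$. $\blacksquare$

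## C Kinf for bounded distributions

By definition, $\mathcal K_{\inf}^+(F,\cdot)$ is nondecreasing. Moreover, for $u\in(0,1)$,
$$
2(u-m(F))_+^2\le\mathcal K_{\inf}^+(F,u)\le\log\frac1{1-u},\qquad\text{and}\qquad\mathcal K_{\inf}^+(F,u)=0\ \text{ if }u\le m(F). \tag{11}
$$
The lower bound is Pinsker's inequality. The upper bound follows from (5) and $f_{\lambda,u}\le1/(1-u)$. The last statement follows from (5) and Jensen's inequality. We use (11) together with its reflection.

*Proof of Lemma 2.* (a) The map is an infimum of linear functions with nonnegative coefficients.

(b) If $y=0$ or $m(G)=1$, the second term in (1) vanishes and the first is at most $x\log(1/u)$, so we let $u\to1$. The case where $x=0$ or $m(F)=0$ is symmetric. In the remaining case, $[m(F),m(G)]$ contains a point $u\in(0,1)$, at which both terms vanish.

(c) For every $u$, we have $2(m(F)-u)_+^2+2(u-m(G))_+^2\ge(m(F)-m(G))^2$. We conclude with (11). $\blacksquare$

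**Truncation.** From now on, $T\ge2$ and $\eta=1/T$, so that $\log\frac1{1-\eta}\le2\eta$. Both optimization variables can be kept away from the boundary at little cost.

**(T1)** *Restricting (5) to $\lambda\le1-\eta$ lowers the supremum by at most $2\eta$. For such $\lambda$, we have $f_{\lambda,u}\ge\eta$.*

Both statements follow from the identity $f_{(1-\eta)\lambda,u}=(1-\eta)f_{\lambda,u}+\eta$.

**(T2)** *If $x+y\le T$, restricting (1) to $u\in[\eta,1-\eta]$ raises the infimum by at most $2$.*

Indeed, replacing $u>1-\eta$ by $1-\eta$ does not increase the second term, and makes the first at most $x\log\frac1{1-\eta}\le2$. The case $u<\eta$ is symmetric.

*Proof of Lemma 3.* For $u\in[\eta,1-\eta]$ and $\lambda\in[0,1-\eta]$, the function $\phi=\log f_{\lambda,u}$ is monotone on $[0,1]$, with values in $[-\log T,\log T]$. Integrating by parts,
$$
|\mathbb E_F[\phi]-\mathbb E_{F'}[\phi]|=\Big|\int_0^1\phi'(z)\big(F(z)-F'(z)\big)\,dz\Big|\le2\|F-F'\|_\infty\log T .
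$$
By (T1), it follows that $\mathcal K_{\inf}^+(F,u)\le\mathcal K_{\inf}^+(F',u)+2\eta+2\|F-F'\|_\infty\log T$. The same bound holds for $\mathcal K_{\inf}^-$ by reflection. Apply these bounds to the two terms of (1), take the infimum over $u\in[\eta,1-\eta]$, and use (T2):
$$
D(F,G;x,y)\le D(F',G';x,y)+2+2\eta(x+y)+2\big(x\|F-F'\|_\infty+y\|G-G'\|_\infty\big)\log T .
$$
Since $\eta(x+y)\le1$, exchanging the two pairs concludes the proof. $\blacksquare$

## D Boundary crossing probability bounds

The one-arm upper bound below is the Chernoff argument of Riou and Honda [17]. Matching lower bounds have been obtained by discretization [17, 10] and by an integral representation of the density [4]. We use instead the fact that Chernoff's bound is nearly tight for every log-concave law. The next lemma is a one-sided form of an inequality of Brazitikos and Chasapis [5].

**Lemma 8.** *Let $S$ have a log-concave density and let $p=\mathbb P(S\ge0)>0$. Define $J$ by $e^{-J}=\inf_{\lambda\ge0}\mathbb E[e^{\lambda S}]$. Then $p\le e^{-J}$, and $p^{1-\eta}\ge\eta\,e^{-J}$ for all $\eta\in(0,1)$.*

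*Proof.* The first bound is Markov's inequality. The function $g(s)=\mathbb P(S\ge s)$ is continuous, nonincreasing, log-concave and positive near $0$. A supporting line of $\log g$ at $0$ provides $\lambda\ge0$ such that $g(s)\le pe^{-\lambda s}$ for all $s$. Since $g(S)$ is uniform on $(0,1)$,
$$
\frac1\eta=\mathbb E\big[g(S)^{-(1-\eta)}\big]\ge p^{-(1-\eta)}\,\mathbb E\big[e^{(1-\eta)\lambda S}\big]\ge p^{-(1-\eta)}e^{-J}.\qquad\blacksquare
$$

*Proof of Lemma 4.* Recall that $\eta=1/T\le1/2$. We will use $e^2\le T^3$.

**One arm.** Fix an arm $j$ and $u\in(0,1)$. Write $N=N_{n,j}$, $H=N\,\mathcal K_{\inf}^+(F_{n,j},u)$ and $p=\mathbb P_n(\theta_j\ge u)$. Let $z_1,\dots,z_N$ be the samples of arm $j$, and set $z_{N+1}=1$ and $z_{N+2}=0$.

The Dirichlet weights can be written as $R_k/\sum_lR_l$, with independent standard exponential variables $R_k$. Hence $p=\mathbb P(S\ge0)$, where
$$
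S=\sum_{k=1}^{N+2}R_k\,\frac{z_k-u}{1-u}.
$$
This variable has a log-concave density by Prékopa's theorem. The coefficient of $R_{N+1}$ is $1$, so $p>0$ and $\mathbb E[e^{\lambda S}]=\infty$ for $\lambda\ge1$. For $\lambda\in[0,1)$, we have $\mathbb E[e^{\lambda S}]=\prod_kf_{\lambda,u}(z_k)^{-1}$. The exponent in Lemma 8 is therefore
$$
J=\sup_{\lambda\in[0,1)}\Big\{\sum_{k=1}^N\log f_{\lambda,u}(z_k)+\log(1-\lambda)+\log f_{\lambda,u}(0)\Big\}.
$$
Using (5), (T1) and $1\le f_{\lambda,u}(0)\le1/(1-u)$, we get
$$
H-2-\log T\le J\le H+\log\frac1{1-u}.
$$

The first bound of Lemma 8 gives $p\le T^4e^{-H}$. If $u\le1-\eta$, then $\eta H\le\log T$ by (11), and the second bound gives
$$
\log\frac1p\le\frac{H+2\log T}{1-\eta}\le H+2\eta H+4\log T\le H+6\log T .
$$
By reflection, the same two bounds hold for $\mathbb P_n(\theta_i\le u)$, with $\mathcal K_{\inf}^-$ in place of $\mathcal K_{\inf}^+$ and the condition $u\ge\eta$ in place of $u\le1-\eta$.

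**From one arm to two.** Let $\Phi(u)=\mathbb P_n(\theta_i\le u)$ and $\Psi(u)=\mathbb P_n(\theta_j\ge u)$. By independence, the one-arm lower bounds and (T2),
$$
\mathbb P_n(\theta_j\ge\theta_i)\ge\sup_{u\in[\eta,1-\eta]}\Phi(u)\Psi(u)\ge T^{-12}e^{-W_n(i,j)-2}\ge T^{-15}e^{-W_n(i,j)} .
$$

For the other direction, we rederive an inequality of [10, Appendix G.1]. The one-arm upper bounds give $\Phi(u)\Psi(u)\le q$ for all $u\in(0,1)$, where $q=T^8e^{-W_n(i,j)}$. If $q\ge1$, there is nothing to prove. Otherwise, note that $U=\Phi(\theta_i)$ and $U'=\Psi(\theta_j)$ are independent and uniform on $(0,1)$. When $\theta_j\ge\theta_i$, we have $UU'\le\Phi(\theta_i)\Psi(\theta_i)\le q$. Thus
$$
\mathbb P_n(\theta_j\ge\theta_i)\le\mathbb P(UU'\le q)=q\Big(1+\log\frac1q\Big)\le q\big(1+W_n(i,j)\big).
$$
Finally, taking $u=1/2$ in (1) and using (11) gives $W_n(i,j)\le T\log2$. So $1+W_n(i,j)\le T^2$, and the upper bound follows. $\blacksquare$
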